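# Clustered Pseudo-Label Optimism: Optimal Regret for the Bank Loan Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bank loan problem, a lender learns whether an applicant repays only by granting the loan. Pacchiano, Singh, Chou, Berg and Foerster showed that, for a Lipschitz logistic model with gap $\tau$, their PLOT algorithm has total regret $\widetilde O(\tau^{-1}p^{-2}\ln(1/\delta))$ with probability $1-\delta$. Here $p$ is the smallest cell mass in a fine partition of the applicants. Methods for Lipschitz contextual bandits lower the coefficient of the logarithm to $1/(\tau p)$. We go below this by using the features of rejected applicants. Under the same hypotheses, a variant of PLOT has total regret
$$O\left(\left(\frac K\tau+\frac{\tau^{1/3}}p\right)\ln\frac1{p\delta}\right),$$
where $K\le 1/p$ counts the connected groups of cells. The algorithm knows neither $K$ nor $p$, and with high probability it never rejects a profitable applicant. For $K\ge2$ and small $\delta\le p$, the bound is optimal up to a universal constant among learners with that property. In the same range we determine the minimax regret over all learners up to a universal constant. We also determine it, up to a logarithm, in every fixed dimension $d\ge2$.

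## 1 Introduction

Lenders, employers and spam filters see outcomes only for the cases they accept. A model trained on those cases can keep rejecting a profitable group forever, because it never collects the labels that would reveal its mistake. Pacchiano et al. [1] call this the *bank loan problem* (BLP). Their algorithm, Pseudo-Label Optimism (PLOT), adds the current applicant to the training set with a weighted positive label, refits the model, and follows its prediction.

Their main theorem concerns bounded i.i.d. contexts and an $L$-Lipschitz logit of absolute value at least $\tau$ on the support. With probability $1-\delta$, PLOT tuned to $\tau$ and $L$ has regret
$$\widetilde O\left(\frac{1}{\tau p_{\min}^2}\ln\frac1\delta\right)$$
at all times. Here $p_{\min}$ is the least positive cell mass in a partition of radius $\tau^2/(256L)$. (The statement in [1] has a parameter $p_{\mathcal X}$, which the last display of its proof identifies as $p_{\min}^2$.)

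That analysis, like the sharper ones for Lipschitz bandits, pays for a statistical test in every small neighborhood. The hypotheses allow more. Applicants at distance less than $2\tau/L$ deserve the same decision, and this relation passes along chains. Our algorithm therefore asks:

> Is this applicant linked, through applicants already seen, to a group known to be unprofitable?

A chain requires no labels, so rejected applicants can serve as its links. If the applicant distribution were known, one test per connected group would suffice. The main question is how much regret must be paid while the chains are still forming. We answer it with matching upper and lower bounds.

The table omits logarithms. In its last column, $L$ is fixed and each method uses its own cell size.

| Method | General bound | Uniform applicants on two fixed squares in $\mathbb R^2$ |
|---|---|---|
| PLOT [1] | $1/(\tau p^2)$ | $\tau^{-9}$ |
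| Local bandit methods [3] | $1/(\tau p)$ | $\tau^{-3}$ |
| This paper | $K/\tau+\tau^{1/3}/p$ (Theorem 1) | $\tau^{-3/2}$ (Theorem 3) |

Theorem 1 also covers arbitrary context sequences fixed in advance. Theorem 2 shows that the exponent $1/3$ is sharp, and identifies what a learner gains by tolerating some false rejections.

### 1.1 Related Work

**Contextual Bandits.** Rigollet and Zeevi [4] and Perchet and Rigollet [5] study smooth rewards under margin conditions by binning the contexts. Slivkins [3, Theorem 4.1] bounds the regret by $O(\inf_{r_0}\{r_0T+\sum_{r\ge r_0}r^{-1}N_r\ln T\})$, where $r$ is dyadic and $N_r$ is a packing number. A gap lets the sum stop at $r\approx\tau$, which gives order $\ln T/(\tau p)$. This is the best earlier bound we know in these parameters. Our bin tests use the multiscale idea of [3].

Foster et al. [6] give gap-dependent bounds through disagreement coefficients and eluder dimension. For the Lipschitz class, the eluder dimension at scale $\tau$ is itself at least of the order of a packing number. Pasteris et al. [7] treat adversarial losses in metric spaces, with regret that grows with the horizon.

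**Learning with Partial Feedback.** The BLP is a noisy form of apple tasting [8], whose rates have been studied through combinatorial dimensions [9, 10]. Gal et al. [2] combine PLOT with domain adaptation on unlabeled applicants and evaluate the method empirically.

**Semi-Supervised Learning.** Finding clusters from unlabeled data and then pooling labels within them is an established idea, which we take from Rigollet [11] and Singh, Nowak and Zhu [12]. Those papers treat batch learning, where waiting for clusters to emerge has no cost. Clustered bandits [13] infer their groups from rewards. Our contribution is the sharp online cost of discovering the groups from contexts.

## 2 Setting

In round $t$ the learner sees a context $x_t\in\mathbb R^d$ and chooses to accept ($a_t=1$) or reject ($a_t=0$). It observes the label $y_t\in\{0,1\}$ only if it accepts. The contexts are fixed, or drawn at random, before play begins. Given the contexts, the labels are independent.

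**Reward.** Acceptance pays $z_t=2y_t-1$ and rejection pays zero. Let $g_t$ be the mean of $z_t$ given the contexts. The pseudo-regret is
$$\mathcal R(t)=\sum_{s\le t}\big(\max(0,g_s)-a_sg_s\big).$$
It is nondecreasing, so a bound on its limit $\mathcal R(\infty)$ holds at all times.

**Optimism.** A round is *positive* or *negative* according to the sign of $g_t$. A learner is *$\delta$-optimistic* on an instance if, with probability at least $1-\delta$, it accepts every positive round. The analysis of PLOT in [1] rests on this property.

**Notation.** We write $\lambda=\ln(1/\delta)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and a subscript $d$ allows dependence on the dimension.

## 3 Clustered Pseudo-Label Optimism

**Overview.** Our algorithm, C-PLOT, keeps the pseudo-label loss of [1]. It replaces PLOT's single focus ball by the applicant's cluster and one bin at each larger scale. On each of these sets it fits a constant model. The assumptions are those of [1].

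**Assumption 1 (Lipschitz logistic labels).** $\Pr(y_t=1\mid x_t)=\mu(f(x_t))$, where $\mu$ is the logistic function and $f$ is 1-Lipschitz for the metric $\rho(x,x')=L\|x-x'\|$.

**Assumption 2 (Gap).** For some $\tau\in(0,1]$, every context satisfies $|f(x_t)|\ge\tau$.

Distances below refer to $\rho$. A set is *$b$-separated* if its points are pairwise at distance at least $b$. Since $g_t=\tanh(f(x_t)/2)$,
$$|g_s-g_t|\le\rho(x_s,x_t)/2,\qquad |g_t|\ge\gamma:=\tanh(\tau/2)\ge\tau/3. \tag{1}$$

**Definition 1 (Connected distributions).** Partition a full-measure subset of the support of $P$ into measurable cells, so that any two points in one cell are at distance less than $2\tau$. Call two cells adjacent if their union has the same property. The distribution $P$ is *$(K,p)$-connected* if there is such a partition whose cells all have mass at least $p$ and whose adjacency graph has at most $K$ components.

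This definition adds no hypothesis. The partition of [1] shows that every distribution considered there is $(K,p_{\min})$-connected for some $K\le1/p_{\min}$. Cells of that partition whose closures meet are adjacent, so $K$ can also be taken to be at most the number of connected components of the support.

**Definition 2 (Clusters and bins).** Let $G_t$ be the graph on rounds $1,\dots,t$ that joins two rounds when their contexts are at distance less than $2\tau$. The *cluster* $C_t$ is the component of $t$ in $G_t$.

*Bins of radius $b$* are built online. A round enters the oldest bin whose center is at distance less than $b$ from its context. If there is none, it opens a new bin centered at its context. Bins are numbered $1,2,\dots$ in order of creation.

**Definition 3 (Optimistic estimate).** For a set $D$ of accepted rounds and a weight $W>0$, let $\hat q\in[0,1]$ minimize the pseudo-label loss
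$$-\sum_{s\in D}\big(y_s\ln q+(1-y_s)\ln(1-q)\big)-W\ln q .$$
The resulting estimate of the mean reward is
$$\hat g(D,W)=2\hat q-1=\frac{W+\sum_{s\in D}z_s}{W+|D|}.$$

**C-PLOT Algorithm.** Put $b_j=2^j\tau$ for $j\ge0$, and let $J$ be the number of indices $j\ge1$ with $b_j<1/4$. The weights are
$$W_{j,k}=\frac3{b_j}\ln\frac{2^{j+2}k(k+1)}\delta .$$

> **Algorithm 1: C-PLOT.** Input: $\tau,L,\delta$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$. If $t$ is joined to exactly one component of $G_{t-1}$, then $C_t$ inherits that component's number. Otherwise $C_t$ receives the smallest positive integer not yet issued. Let $k_0$ be this number, and $D_0$ the earlier accepted rounds of $C_t$.
> 2. For $j=1,\dots,J$, place $t$ in a bin of radius $b_j$. Let $k_j$ be the bin's number, and $D_j$ its earlier accepted rounds.
> 3. Reject if any of the following holds:
>    - (i) an earlier round of $C_t$ was rejected;
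>    - (ii) $\hat g(D_0,W_{0,k_0})<0$;
>    - (iii) $\hat g(D_j,W_{j,k_j})<-2b_j$ for some $1\le j\le J$.
> 4. Otherwise accept and observe $y_t$.

The guarantee at time $t$ uses the following quantities, none of which is an input.

- $N$ is the largest size of a $2\tau$-separated subset of $\{x_1,\dots,x_t\}$, and $\beta=\ln(16N^2/\delta)$.
- $N_j$ is the largest size of a $b_j$-separated subset of $\{x_s:s\le t,\ -9b_j\le g_s\le-3b_j\}$.
- $\Lambda_t(n)=\#\{s\le t:g_s<0,\ |C_s|\le n\}$ counts negative rounds whose cluster is small when they arrive.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\delta\le1/2$.

**(a)** For every context sequence, with probability at least $1-\delta$, C-PLOT accepts every positive round and satisfies, for all $t$ and all integers $i\ge1$,
$$\mathcal R(t)\le \frac{13N\beta}\tau, \tag{2}$$
$$\mathcal R(t)\le 4b_i\,\Lambda_t\!\left(\left\lceil\frac{4\beta}{\tau b_i}\right\rceil\right)+80\sum_{j=i}^J\frac{(\beta+j)N_j}{b_j}. \tag{3}$$

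**(b)** If the contexts are i.i.d. from a $(K,p)$-connected distribution, then with probability at least $1-2\delta$,
$$\mathcal R(\infty)\lesssim\left(\frac K\tau+\frac{\tau^{1/3}}p\right)\ln\frac1{p\delta}.$$

The proof is in Appendix B and works in any metric space. Even when $K=1/p_{\min}$, part (b) saves a factor $1/p_{\min}$ over [1]. When $K$ is small, it saves a further factor of up to $\tau^{-4/3}$.

The exponent $1/3$ comes from a balance. Ignoring logarithms, the clusters are complete after $1/p$ rounds, so mistakes of size at most $h$ cost $h/p$ until then. Connectivity forces a ball of radius $h$ to contain about $h/\tau$ cells, apart from $K$ exceptions. Hence about $\tau/(ph)$ bins, each costing $1/h$, handle the larger mistakes. The two costs agree at $h=\tau^{1/3}$.

## 4 Optimality Results

**Minimax regret.** Consider all i.i.d. instances, in any finite dimension, that satisfy Assumptions 1 and 2 and are $(K,p)$-connected. Let $V$ be the infimum of the numbers $v$ for which some learner has $\Pr(\mathcal R(\infty)\le v)\ge1-\delta$ on all these instances. The learner may be randomized and may know $K,p,\tau,L,\delta$. Define $V^{\rm opt}$ in the same way for learners that are also $\delta$-optimistic on all these instances.

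**Theorem 2.** There is a universal $\delta_0>0$ such that, for $2\le K\le1/p$ and $\delta\le\min(p,\delta_0)$,
$$V^{\rm opt}\asymp\left(\frac K\tau+\frac{\tau^{1/3}}p\right)\lambda,
\qquad
V\asymp\frac{K\lambda}\tau+\frac\lambda{\sqrt p}+\frac{\ln\big(1+(\tau^2\lambda)^{2/3}\big)}{\tau p}.$$
Both lower bounds hold for all $\delta\le\delta_0$.

C-PLOT therefore attains $V^{\rm opt}$ without knowing $K$ or $p$. When $\lambda\le\tau^{-2}$, the second formula reduces to $K\lambda/\tau+\tau^{1/3}\lambda^{2/3}/p$, so tolerating false rejections saves at most a factor $\lambda^{1/3}$. As $\delta\to0$, the best coefficient of $\ln(1/\delta)$ is of order $K/\tau+p^{-1/2}$. Appendices C and D give the proof.

**Fixed dimension.** Let $V_d$ and $V_d^{\rm opt}$ be the same quantities for instances supported in the Euclidean ball of radius $B$ in $\mathbb R^d$. Put
$$\Gamma=\min\left\{\frac{\tau^{1/3}}p,\ \ \frac{(LB)^{d/(d+2)}}{p^{(d+1)/(d+2)}},\ \ \frac{(LB)^d}{\tau^{d+1}}\right\}.$$

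**Theorem 3.** Let $d\ge2$, $LB\ge1$, $\delta\le\delta_0$ and $2\le K\le1/p$. Suppose the ball contains a $2\tau$-separated set of $K$ points. Then
$$\frac{K\lambda}\tau+\Gamma\ \lesssim_d\ V_d\ \le\ V_d^{\rm opt}\ \lesssim_d\ \left(\frac K\tau+\Gamma\right)\ln\frac1{\tau p\delta},$$
and C-PLOT attains the upper bound.

For example, take uniform contexts on finitely many fixed cubes, with $L$ fixed. Then $p\asymp\tau^d$, and C-PLOT has regret $\widetilde O(\tau^{-d(d+1)/(d+2)})$. Packing bounds give $\widetilde O(\tau^{-(d+1)})$.

**Individual sequences.** When every logit is $\pm\tau$, C-PLOT is near-optimal among optimistic learners on each context sequence separately.

**Proposition 4.** Let $\delta\le1/16$ and $n_\star=\lceil\lambda/\tau^2\rceil$. Fix $t$, a context sequence, and a 1-Lipschitz $f$ with $|f(x_s)|=\tau$ for all $s$.

1. Every learner that is $\delta$-optimistic whenever Assumptions 1 and 2 hold has $\mathcal R(t)\ge\tau\Lambda_t(n_\star)/24$ with probability at least $1/7$.
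2. C-PLOT has $\mathcal R(t)\le8\lceil2\beta/\lambda\rceil\,\tau\Lambda_t(n_\star)$ with probability at least $1-\delta$.

The two bounds differ by a universal constant when $\delta\le1/N$. Theorem 3 and Proposition 4 are proved in Appendix E.

## 5 Conclusion

Under the hypotheses of the PLOT theorem, the testing cost $\ln(1/\delta)/\tau$ need be paid only once per connected group of applicants. Discovering the groups costs $\tau^{1/3}/p$ up to a logarithm, and in the worst case no learner avoids this cost.

Like PLOT in [1], C-PLOT takes $\tau$ and $L$ as inputs. Remark 1 in Appendix C shows that going below $1/(\tau p)$ requires knowledge of the gap. We leave open the exact logarithmic factors when $\delta>p$ or the dimension is fixed. We also do not analyze the network version of PLOT used in the experiments of [1], which has infinite radius and unit weight.

## 6 Statement of Broader Impact

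Within the model, C-PLOT is unlikely ever to deny a profitable applicant. Outside the model, a single spurious link could spread rejections through a profitable cluster. The guarantees also exclude applicants whose features react to earlier decisions. These assumptions would need to be checked before any use in lending.

## Appendix A. Why Clusters?

Clusters and bins depend on the contexts alone. This appendix collects their geometric properties.

**Lemma 1.** The clusters $C_1,\dots,C_t$ satisfy the following.

1. All rounds in a cluster have the same sign.
2. Any two clusters are nested or disjoint.
3. At most $N$ clusters are pairwise disjoint, and at most $2N-1$ cluster numbers are issued.
4. Any family $\mathcal C$ of disjoint negative clusters has $\sum_{C\in\mathcal C}\min(|C|,n)\le\Lambda_t(n)$ for every integer $n\ge1$.

*Proof.* Logits of opposite sign differ by at least $2\tau$, so their rounds are not joined. This proves item 1. Item 2 holds because the graphs $G_s$ increase with $s$.

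Call a round *new* if it has no earlier neighbor. The contexts of new rounds are $2\tau$-separated, so there are at most $N$ of them. The first round of every cluster is new. A new round adds one component, while a round joined to several components removes at least one. There are thus at most $N-1$ rounds of the second kind, which proves item 3.

For item 4, if $s$ is among the first $n$ rounds of $C$, then $C_s\subseteq C\cap[1,s]$ has size at most $n$. ∎

**Lemma 2.** Let $P$ be $(K,p)$-connected.

1. For $b\ge2\tau$, a $b$-separated subset of the union of the cells has at most $\min\{1/p,\ K+8\tau/(pb)\}$ points.
2. With probability at least $1-\delta$, i.i.d. contexts visit every cell by time $T_0=\lceil p^{-1}\ln(1/(p\delta))\rceil$. On this event $G_{T_0}$ has at most $K$ components, every later round has a neighbor in $G_{T_0}$, and $\Lambda_t(n)\le T_0+Kn$ for all $t,n$.

*Proof.* Each cell contains at most one point of the separated set, and there are at most $1/p$ cells. This proves item 1 for $b\le8\tau$.

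For $b>8\tau$, put $k=\lfloor b/(4\tau)\rfloor\ge b/(8\tau)$. At most $K$ points of the set are alone in their component of the cell graph. For any other point $x$, take a simple path of cells from the cell of $x$ to the cell of another point of the set. Every point in the $l$-th cell is at distance less than $2\tau l$ from $x$. So the path has at least $k$ cells, and the first $k$ lie in the open ball of radius $b/2$ about $x$. These balls are disjoint and have mass at least $kp$. There are therefore at most $1/(kp)\le8\tau/(pb)$ of them.

For item 2, some cell is missed with probability at most $p^{-1}e^{-pT_0}\le\delta$. Otherwise, for $t\ge T_0$, all rounds in one component of the cell graph are connected in $G_t$. Each such component thus contributes at most $n$ rounds $s>T_0$ with $|C_s|\le n$. Every later round is joined to the first visitor of its cell. ∎

## Appendix B. C-PLOT Theory: Proof of Theorem 1

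We condition on the whole context sequence. The only probabilistic tool is the classical line-crossing inequality of sequential testing [14].

**Lemma 3.** Fix a set $S$ of rounds and $\theta\in\mathbb R$. Let $D(t)=\{s\in S:s<t,\ a_s=1\}$. For every $w\ge0$,
$$\Pr\left(\exists t:\ \theta\sum_{s\in D(t)}(z_s-g_s)-\frac{\theta^2}2|D(t)|\ge w\right)\le e^{-w}.$$

*Proof.* The action $a_s$ is chosen before $z_s\in[-1,1]$ is revealed. By Hoeffding's lemma, the exponential of the displayed process is a supermartingale starting at 1. Apply Ville's maximal inequality. ∎

For $j\ge1$, let $S_{j,k}$ be the set of all rounds ever placed in bin $k$ of radius $b_j$. Let $S_{0,k}$ be the union of the clusters numbered $k$. A cluster that inherits a number gains only the current round, so $C_t=S_{0,k}\cap[1,t]$ whenever $C_t$ has number $k$.

All these sets are fixed by the contexts. Apply Lemma 3 to $S_{j,k}$ with $\theta=\pm b_j/3$ and $w=b_jW_{j,k}/3$. The failure probabilities sum to at most
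$$\sum_{j\ge0}\sum_{k\ge1}\frac{2\delta}{2^{j+2}k(k+1)}=\delta .$$
Hence, with probability at least $1-\delta$, in every round and for every $0\le j\le J$,
$$\Big|\sum_{s\in D_j}(z_s-g_s)\Big|\le W_{j,k_j}+\frac{b_j|D_j|}6. \tag{4}$$

We work on this event and use two further facts. First, there are at most $N$ bins of each radius, so Lemma 1 gives $W_{j,k_j}\le3(\beta+j)/b_j$ up to time $t$. Second, by (1), mean rewards in a bin of radius $b$ differ by less than $b$.

**Lemma 4.** Every positive round is accepted.

*Proof.* Suppose $s$ is the first positive round to be rejected. Its cluster is positive, so rule (i) does not apply. By (1) and (4),
$$W_{0,k_0}+\sum_{r\in D_0}z_r\ge(\tau/3-\tau/6)|D_0|\ge0,$$
so rule (ii) does not apply. For $j\ge1$, every $r\in D_j$ has $g_r>-b_j$. Thus $W_{j,k_j}+\sum_{r\in D_j}z_r\ge-\frac76b_j|D_j|$, and rule (iii) does not apply either. ∎

**Lemma 5.** If a negative round $s\le t$ is accepted, then $\sum_{r\in C_s}|g_r|\le4W_{0,k_0}+1\le13\beta/\tau$.

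*Proof.* Rule (i) did not apply, so $D_0=C_s\setminus\{s\}$. Write $W=W_{0,k_0}$. Since rule (ii) did not apply, (4) and (1) give
$$0\le W+\sum_{r\in D_0}z_r\le2W-\sum_{r\in D_0}|g_r|+\frac{\tau|D_0|}6\le2W-\frac12\sum_{r\in D_0}|g_r|.$$
Round $s$ itself contributes at most 1. ∎

**Lemma 6.** For $1\le j\le J$, a bin of radius $b_j$ contains at most $10(\beta+j)/b_j^2$ accepted rounds $s\le t$ with $g_s<-4b_j$.

*Proof.* Take the last such round, and write $b=b_j$, $W=W_{j,k_j}$ and $n=|D_j|$. All mean rewards in the bin are below $-3b$. Rule (iii) did not apply, so
$$-2b(W+n)\le W+\sum_{r\in D_j}z_r\le2W-3bn+\frac{bn}6 .$$
Since $b<1/4$, this gives $n\le3W/b\le9(\beta+j)/b^2$. The count is at most $n+1$. ∎

**Proof of part (a).** By Lemma 4, only accepted negative rounds cause regret. Let $\mathcal C$ consist of the inclusion-maximal sets among their clusters $C_s$, $s\le t$. These sets are disjoint and cover all such rounds. Lemmas 1 and 5 give (2).

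For (3), put $n=\lceil4\beta/(\tau b_i)\rceil$. By the same lemmas, mistakes with $|g_s|\le4b_i$ cost at most
$$\sum_{C\in\mathcal C}\min\{4b_i|C|,\ 13\beta/\tau\}\le4b_i\sum_{C\in\mathcal C}\min(|C|,n)\le4b_i\Lambda_t(n).$$

Every other mistake has $4b_j<|g_s|\le8b_j$ for some $i\le j\le J$. The center of its bin of radius $b_j$ has mean reward in $[-9b_j,-3b_j]$. Centers are $b_j$-separated, so at most $N_j$ bins are involved. By Lemma 6, the mistakes of this size in each bin cost at most $80(\beta+j)/b_j$. ∎

**Proof of part (b).** Intersect with the event of Lemma 2. Then $N\le1/p$, so $\beta\lesssim\ln(1/(p\delta))$. Given $h\in[\tau,1]$, let $i\ge1$ be the least index with $b_i\ge h$, so that $b_i\le2h$. Substituting $\Lambda_t(n)\le T_0+Kn$ into (3) gives, for all $t$,
$$\mathcal R(t)\lesssim\left(\frac K\tau+\frac hp\right)\ln\frac1{p\delta}+\sum_{j=i}^J\frac{(\beta+j)N_j}{b_j}. \tag{5}$$

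Lemma 2 gives $N_j\le K+8\tau/(pb_j)$. The last sum is therefore $\lesssim K\beta/\tau+(\beta+J)\tau/(ph^2)$. Take $h=\tau^{1/3}$.

It remains to absorb $J\tau^{1/3}/p$, where $J\le\log_2(1/\tau)$. If $p\le\tau$, then $J\lesssim\ln(1/p)$. Otherwise $J\tau^{1/3}/p\le J\tau^{-2/3}\lesssim1/\tau$. ∎

## Appendix C. Proof of Theorem 2: Lower Bounds

Rescale so that $L=1$. Fix a learner that achieves the bound $v$, and take $\delta_0$ sufficiently small. It suffices to define $f$ on the support, since a real 1-Lipschitz function extends to the whole space.

We use three standard inequalities [15, 16]: data processing, Bretagnolle–Huber and Pinsker. For laws $Q,Q'$ and an event $E$,
$$\mathrm{KL}(Q\|Q')\ge Q(E)\ln\frac1{Q'(E)}-\ln2, \tag{6}$$
$$Q(E)+Q'(E^c)\ge\tfrac12e^{-\mathrm{KL}(Q\|Q')},\qquad \mathrm{TV}(Q,Q')\le\sqrt{\mathrm{KL}(Q\|Q')/2}. \tag{7}$$

If two environments have the same context law, the divergence between their histories is the expected sum of the label divergences over accepted rounds. The label divergence between logits $h$ and $-h$ is $h\tanh(h/2)\le h^2/2$. Also, $h/3\le\tanh(h/2)\le h/2$ for $0\le h\le2$.

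Finally, we use *Assouad's argument* in the following form. Index instances by $\sigma\in\{\pm1\}^m$. Suppose flipping $\sigma_i$ always reverses the sign at a context $x$ and changes the law of the past by at most $1/2$ in total variation. Then the two error probabilities at $x$ sum to at least $1/2$. For uniform $\sigma$, the learner errs at $x$ with probability at least $1/4$.

### C.1 The cost of testing

Let $P$ be uniform on a $2\tau$-separated set of $K$ points. Every assignment of logits $\pm\tau$ is admissible. If all are negative, then with probability at least $1/2$ there are at most $v/\gamma$ acceptances. In that case at least half the points are accepted at most $n=2v/(\gamma K)$ times. So for some point, the event $E$ that it is accepted at most $n$ times has probability at least $1/4$.

Make that point positive. Now $E$ almost surely implies infinite regret, so its probability is at most $\delta$. The event is determined by the run stopped just before label number $\lfloor n\rfloor+1$ of that point is revealed. The stopped runs have divergence at most $n\tau\gamma$. By (6), $2v\tau/K\ge\lambda/4-\ln2$, and hence
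$$v\gtrsim K\lambda/\tau. \tag{8}$$

**Remark 1.** Let $P$ be uniform on $\lfloor1/p\rfloor$ collinear points with spacing $3\tau/2$, and let $f\equiv-\tau$. This instance is $(1,p)$-connected. Raising any one logit to $\tau/2$ gives a Lipschitz instance with gap $\tau/2$. Suppose a learner has finite regret with probability $1-\delta$ on all those instances. The same argument shows that any $(1-\delta)$-probability regret bound it has on the original instance is $\gtrsim\lambda/(\tau p)$.

### C.2 Hidden links

We may assume $1/p\ge8\tau^{-2/3}$, since otherwise (8) implies both lower bounds. Fix an integer $1\le\ell\le\tau^{-2/3}$, and let $m=\lfloor1/(2p\ell)\rfloor$. Then $m\ge\max\{4,1/(4p\ell)\}$. For $\sigma\in\{\pm1\}^m$, define an instance in $\mathbb R^m$ as follows.

- *Leg* $i$ consists of the points $\sqrt2k\tau e_i$ for $k=1,\dots,\ell$.
- The two *hubs* are $\pm\sqrt2\tau\sigma/\sqrt m$.
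- Each hub has mass $p$. The leg points share the rest equally, so each has mass at least $p$.

With $\odot$ denoting the coordinatewise product, set
$$f_\sigma(x)=\frac{\|(\sigma\odot x)_+\|-\|(\sigma\odot x)_-\|}{\sqrt2}.$$
This function is 1-Lipschitz, by Cauchy–Schwarz and the inequality $\|w_+-w'_+\|^2+\|w_--w'_-\|^2\le\|w-w'\|^2$. It equals $\sigma_ik\tau$ on leg $i$ and $\pm\tau$ at the hubs.

Consecutive leg points are at distance $\sqrt2\tau$. The first point of a leg is at distance $2\tau(1-m^{-1/2})^{1/2}$ from the hub of its own sign. The instance is therefore $(2,p)$-connected, with single points as cells.

For $T\le\lambda/(8p)$, no hub appears in the first $T$ rounds with probability $(1-2p)^T\ge e^{-4pT}\ge\sqrt\delta$. Let $Q_\sigma$ be the law of these rounds conditioned on that event. Under $Q_\sigma$ the contexts are i.i.d. uniform on the legs, whatever $\sigma$ is. Each guarantee of the learner fails under $Q_\sigma$ with probability at most $\sqrt\delta$.

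We have $\mathbb E_\sigma|g_t|\ge\ell\tau/6$ and $|g_t|\le\ell\tau/2$. Consequently
$$\mathbb E_\sigma\mathcal R(T)\le v+\sqrt\delta\,T\ell\tau/2. \tag{9}$$
If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(Q_\sigma\|Q_{\sigma'})\le\frac{T\ell^2\tau^2}{2m}\le2pT\ell^3\tau^2. \tag{10}$$
Write $Q_-$ for the law when all legs are negative.

### C.3 Optimistic learners

Take $\ell=\lfloor\tau^{-2/3}\rfloor$ and $T=\lfloor\lambda/(32p)\rfloor$. Let $E_i$ be the event that some applicant on leg $i$ is rejected by time $T$. Its probability is at most $\sqrt\delta$ when only leg $i$ is positive. The divergence (10) is at most $\lambda/16$, so (6) gives $Q_-(E_i)\le1/4$.

Let $X_i$ be the sum of $|g_t|$ over arrivals on leg $i$ by time $T$. For small $\delta_0$ we have $T\ge3m$, so under $Q_-$,
$$\mathbb EX_i\ge\frac{T\ell\tau}{6m}\ge\frac{\ell\tau}2,\qquad \operatorname{Var}X_i\le\frac{\ell\tau}2\,\mathbb EX_i\le(\mathbb EX_i)^2.$$
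Cauchy–Schwarz gives $\mathbb E[X_i1_{E_i}]\le\mathbb EX_i/\sqrt2$. Therefore
$$\mathbb E_-\mathcal R(T)\ge\sum_i\mathbb E[X_i1_{E_i^c}]\ge T\ell\tau/24.$$
By (9), $v\ge T\ell\tau/48\gtrsim\tau^{1/3}\lambda/p$. With (8), this proves the lower bound on $V^{\rm opt}$.

### C.4 Arbitrary learners

Put $u=\tau^2\lambda$.

**Step 1: bounded $u$.** Let $\lambda'=\min(\lambda,\tau^{-2})$, $\ell=\lfloor(\tau^2\lambda')^{-1/3}\rfloor$ and $T=\lfloor\lambda'/(8p)\rfloor$. The divergence (10) is at most $1/4$. By Pinsker's inequality and Assouad's argument, the average of $\mathbb E_\sigma\mathcal R(T)$ over $\sigma$ is at least $T\ell\tau/24$. Thus (9) gives
$$v\gtrsim T\ell\tau\gtrsim\frac{\min(u,1)^{2/3}}{\tau p}. \tag{11}$$
Since $\lambda/\sqrt p\le\lambda/\tau+u/(\tau p)$, the bounds (8) and (11) prove the claim when $u\le48^2$.

From now on let $u>48^2$, $\ell=1$ and $T=\lfloor\lambda/(8p)\rfloor$. Then $T/m\ge\lambda/8$. The last term of (9) is at most $\lambda e^{-\lambda/2}/p$, which is at most $v$ by (11) when $\delta_0$ is small. Hence $\mathbb E_\sigma\mathcal R(T)\le2v$ for every $\sigma$.

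**Step 2: the logarithmic term.** Let $\sigma_i=-1$, and let $\sigma'$ flip that coordinate. Let $r$ be the sum, over these two laws, of the expected regret on leg $i$. Under $Q_\sigma$, an acceptance there costs $\gamma$ and contributes divergence $\tau\gamma$. So $\mathrm{KL}(Q_\sigma\|Q_{\sigma'})\le\tau r$.

Apply the first inequality of (7) in each round, given that the context lies on leg $i$. This yields $r\ge\frac{\gamma T}{2m}e^{-\tau r}$. It follows that
$$e^{2\tau r}\ge\tau re^{\tau r}\ge u/48\ge\sqrt u .$$
Summing over legs and averaging over $\sigma$ gives $2v\ge m\ln u/(8\tau)$. Thus $v\gtrsim\ln u/(\tau p)$.

**Step 3: the term $\lambda/\sqrt p$.** By (8) we may assume $p\le\tau^2$. We may also assume $v\le\gamma T/32$, since otherwise $v\gtrsim\tau\lambda/p\ge\lambda/\sqrt p$.

Let $k=\lfloor4mv/(\gamma T)\rfloor+1\le m$. Choose the $k$ legs with the fewest expected acceptances under $Q_-$, and let $A$ count the acceptances on them. Then
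$$\mathbb E_-A\le\frac{2kv}{m\gamma}\le\frac{kT}{16m},$$
so the event $E=\{A\le kT/(4m)\}$ has $Q_-(E)\ge3/4$.

Let $Q'$ make exactly these legs positive. By the Chernoff bound, they receive at least $kT/(2m)$ arrivals except with probability $e^{-kT/(8m)}\le e^{-\lambda/64}$. With that many arrivals, $E$ forces regret at least $\gamma kT/(4m)>v$. Hence $Q'(E)\le2e^{-\lambda/64}$, and (6) gives
$$\lambda\lesssim\tau\gamma\,\mathbb E_-A\le\frac{2k\tau v}m\lesssim\frac{\tau v}m+\frac{v^2}T .$$
Therefore $v\gtrsim\min\{m\lambda/\tau,\sqrt{\lambda T}\}\gtrsim\lambda/\sqrt p$. Together with (8) and Step 2, this proves the lower bound on $V$. ∎

## Appendix D. Proof of Theorem 2: Upper Bounds

Since $\delta\le p$, Theorem 1 with confidence parameter $\delta/2$ gives the upper bound on $V^{\rm opt}$.

For $V$ we use a two-phase learner that knows $p$. Take $T_0\le3\lambda/p$ from Lemma 2. With $u=\tau^2\lambda$, set
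$$b=2\tau\max(1,u^{-1/3}),\qquad n=\left\lceil\frac{\lambda b}\tau\right\rceil,\qquad W=\frac6b\ln(e+u)+\lambda\sqrt p .$$

**First phase.** Up to time $T_0$, form bins of radius $b$. Split each bin into consecutive *blocks* of $n$ arrivals, the last possibly shorter. Within a block, accept as long as $\hat g(D,W)\ge0$, where $D$ is the set of earlier accepted rounds of that block.

By Lemma 2, the number of blocks is at most $M=K+11\tau/(pb)$. Given the contexts, the blocks evolve independently. Call a block *pure* if its mean rewards have one sign and absolute value at least $b/6$.

*Impure blocks.* If $u\ge1$, then $b=2\tau$. Every round is then joined to its bin's center, so all blocks are pure by (1). If $u<1$, every round of an impure block has $|g_s|\le2b$. These blocks cost at most $2bT_0\lesssim u^{2/3}/(\tau p)$ in total.

*Pure negative blocks.* Let $\xi$ be the maximum of the process in Lemma 3 for the block, with $\theta=b/6$. Then $\mathbb Ee^{\xi/2}\le2$. The block's final accepted set $D$ has $\sum_Dz_s\ge-W-1$, so
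$$\sum_D|g_s|\le W+1+\frac{6\xi}b+\frac{b|D|}{12}.$$
By purity, the block costs at most $2W+2+12\xi/b$. Independence and Markov's inequality give $\sum\xi\le2(M+\lambda)$ with probability at least $1-\delta$. Since $2\tau\le b\le2$ and $W\ge6/b$, the total cost is then $\lesssim MW+\lambda/\tau$.

*Pure positive blocks.* Let $\Delta\ge b/6$ be the least mean reward in the block. Its regret $R$ is at most $n(\Delta+b)\le7n\Delta$. By Lemma 3 with $\theta=-2\Delta$, a rejection occurs with probability at most $e^{-2\Delta W}$. Hence
$$\mathbb E\exp\left(\frac{WR}{7n}\right)\le1+e^{-\Delta W}\le\exp\left(\frac1{e+u}\right).$$
With probability at least $1-\delta$, these blocks therefore cost at most
$$\frac{7n}W\left(\frac M{e+u}+\lambda\right).$$
Since $nb^2\le16\max(1,u)$ and $W\ge6/b$, the first part is $\lesssim M/b\le MW$. If $u\le1$, the second part is $\lesssim\lambda/b\le\lambda/\tau$. If $u>1$, it is $\lesssim\lambda/\sqrt p$, because $n\le3\lambda$ and $W\ge\lambda\sqrt p$.

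Finally,
$$MW\lesssim\frac{K\lambda}\tau+\frac\lambda{\sqrt p}+\frac{\min(1,u^{2/3})\ln(e+u)}{\tau p},$$
and the last numerator is of order $\ln(1+u^{2/3})$.

**Second phase.** On the event of Lemma 2, each round after $T_0$ has a neighbor in one of the at most $K$ components of $G_{T_0}$. Assign it to the first such component, which has the same sign as the round. For the $k$-th component, start with no labels and accept as long as $\hat g(D,W_{0,k})\ge0$.

The case $j=0$ of (4) holds for these groups with probability at least $1-\delta$. The proofs of Lemmas 4 and 5 then show that positive groups cause no regret. They also show that each negative group costs at most $4W_{0,K}+1\lesssim\lambda/\tau$, using $K\le1/\delta$.

The total failure probability is at most $4\delta$. Running the learner with $\delta/4$ proves the bound. ∎

## Appendix E. Proofs of Theorem 3 and Proposition 4

For Theorem 3, rescale so that $L=1$, and put $h_0=(B^dp)^{1/(d+2)}$. The three entries of $\Gamma$ are $\tau^{1/3}/p$, $h_0/p$ and $(h_0/p)(h_0/\tau)^{d+1}$.

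**Upper bound in Theorem 3.** Run C-PLOT with $\delta/2$. For $b\le2$, a volume argument shows that a $b$-separated subset of the ball has at most $(4B/b)^d$ points. There are three cases.

- If $h_0\ge\tau^{1/3}$, use Theorem 1(b).
- If $h_0\le\tau$, use (2).
- Otherwise use (5) with $h=h_0$. Its last sum is $\lesssim_d(\beta+J)B^d/h_0^{d+1}=(\beta+J)h_0/p$. ∎

**Lower bound in Theorem 3.** Appendix C.1 gives the term $K\lambda/\tau$. Let $h$ be the point of $[\tau,\tau^{1/3}]$ nearest to $h_0$, and put
$$m_0=\min\{(B/h)^d,\ \tau/(ph)\}.$$
Then $\Gamma\le\min\{h/p,\ m_0/h\}$, because $h^3\le\tau$ and $\min(h_0,\tau^{1/3})\le h\le\max(h_0,\tau)$.

Let $\ell=\lceil h/\tau\rceil$, $s=4\ell$ and $q=\lfloor c_dm_0^{1/d}\rfloor$, for a small constant $c_d>0$. If $q=0$, then $\Gamma\lesssim_d1/\tau$ and we are done. Otherwise we build a signed set of points $w\in\mathbb Z^d$ and scale it by $\tau$. Let $H=\{0,s,\dots,qs\}^{d-1}$.

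- **Frame.** Each $(w_2,\dots,w_d)\in H$ carries a *rail* parallel to $e_1$, with sign $(-1)^{w_2/s}$. Positive rails occupy $0\le w_1\le qs$, and negative rails occupy $s\le w_1\le(q+1)s$. In the hyperplane $w_1=0$, add positive lattice segments joining axis-neighbors of $H$. Add the same segments, with negative sign, in $w_1=(q+1)s$. The two signed parts of the frame are each connected, and they are at least $s$ apart.
- **Rungs.** For each $w_1\in\{s,2s,\dots,qs\}$ and each pair of rails that are consecutive in direction $e_2$, take the lattice segment between them. Keep its points at distance at least 2 from both rails. There are $m\ge q^d$ rungs, and rung $i$ has sign $\sigma_i$.
- **Links.** For each rung, add the single lattice point between it and the rail of sign $\sigma_i$. This point also has sign $\sigma_i$.

At the scaled point $\tau w$, give $f$ the assigned sign and the magnitude
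$$\frac\tau2\max\{2,\operatorname{dist}(w,\text{frame})\}.$$
The magnitude is at most $\ell\tau\le2$, with equality at the rung midpoints. It is $\frac12$-Lipschitz, which settles the Lipschitz condition for pairs of equal sign.

For $w,w'$ of opposite signs, it suffices to show $\|w-w'\|\ge\max\{2,\operatorname{dist}(w,\text{frame})\}$. This holds by construction if either point is in the frame. Otherwise the points belong to different rungs, counting each link with its rung. They then lie on parallel lines at least $s$ apart, or on one line with a rail point strictly between them. The inequality holds in both cases. Thus $f$ is 1-Lipschitz with gap $\tau$.

The scaled set has $O_d(q^d\ell)$ points and diameter $O_d(qh)$. For small $c_d$, it has at most $1/(2p)$ points and a translate of it fits in the ball. Give every point mass $p$, and divide the remaining mass equally among the rung midpoints. The instance is $(2,p)$-connected, and each rung has mass at most $1/m$.

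Take $T=\lceil\frac14\min\{1/p,\ m/(\ell\tau)^2\}\rceil$. Flipping $\sigma_i$ has two effects on the first $T-1$ rounds.

1. It changes the labels on one rung. This gives divergence at most $(T-1)\ell^2\tau^2/(2m)\le1/8$, and hence total variation at most $1/4$.
2. It moves one link and reverses its sign. This gives total variation at most $p(T-1)\le1/4$.

Assouad's argument now applies at the midpoints, which have total mass at least $1/2$. The average expected regret by time $T$ is therefore at least $T\ell\tau/24$. It is also at most $v+\delta T\ell\tau/2$. Hence
$$v\gtrsim T\ell\tau\gtrsim_d\min\{h/p,\ m_0/h\}\ge\Gamma .\qquad∎$$

**Proof of Proposition 4.** Let $s$ be a round counted by $\Lambda_t(n_\star)$. Flip the logits on $C_s$, keep those of the other rounds up to $s$, and repeat $x_s$ in all later rounds. This instance satisfies both assumptions, because distinct components of $G_s$ are at distance at least $2\tau$.

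On the flipped instance, the learner rejects round $s$ with probability at most $\delta$. The histories before $s$ have divergence at most $(n_\star-1)\tau^2/2\le\lambda/2$. By (6), the learner accepts round $s$ on the original instance with probability at least $1/4$.

The fraction of these rounds that it accepts thus has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Each acceptance costs at least $\tau/3$. This proves item 1.

For item 2, apply (3) with $i=1$. Every $N_j$ vanishes, so $\mathcal R(t)\le8\tau\Lambda_t(kn_\star)$ with $k=\lceil2\beta/\lambda\rceil$. The maximal clusters of the rounds counted by $\Lambda_t(kn_\star)$ are disjoint, and each satisfies $|C|\le k\min(|C|,n_\star)$. Item 4 of Lemma 1 gives $\Lambda_t(kn_\star)\le k\Lambda_t(n_\star)$. ∎
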